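# Gauge-Invariant Spectral Attention Is a Universal Neural Operator Exactly in Dimensions at Most Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Gauge-invariant spectral transformers reach linear cost by admitting geometry only through pairwise attention weights built from random spectral embeddings. On graphs, restrictions of this kind are known to lose information. We determine what they lose on manifolds. In dimensions one, two and three they lose nothing: with trainable spectral filters, one set of weights approximates any continuous isometry-invariant operator, uniformly over any compact family of closed manifolds and nonconstant inputs. We assume nothing about topology, symmetry, or eigenvalue multiplicity. In every dimension from four onward the statement is false, and we give a target on which no such network beats the zero prediction. The positive result rests on a rigidity theorem in spectral geometry: in dimension at most three, every nonconstant coloring that is equitable for the heat kernel is the orbit partition of a group of isometries.

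## 1 Introduction

A neural operator for physical simulation should transfer between meshes and between shapes. Rigotti, Thumiger and Frick [1] pursue this goal with the Gauge-Invariant Spectral Transformer (GIST). They filter random vectors through a function of the Laplacian and use the results as queries and keys in linear attention. The attention weights then estimate a kernel that involves no choice of eigenbasis. Their theory concerns the consistency of an attention block across discretizations. It leaves open which operators such blocks can represent.

**Two obstacles to universality.** The first obstacle is combinatorial. A node learns only the distribution of kernel values and features over the other nodes. The network is therefore no stronger than color refinement with spectral edge labels, which is incomplete on graphs [5, 6].

The second obstacle is geometric. Spectral invariants fail to identify manifolds, and points on them, already in dimensions two and three [9, 15]. Positive results for spectral descriptors usually assume a simple spectrum or a generic metric. That excludes the repeated eigenvalues for which gauge invariance was designed. It also does not give uniform approximation on a family that contains one exceptional shape.

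**Main contributions.** We show that both obstacles disappear precisely in the dimensions of physical space.

1. We prove that gauge-invariant spectral attention is universal across closed manifolds of dimension at most three. The same weights work on all sufficiently accurate meshes, with an embedding dimension independent of the number of nodes (Theorem 4.1(i), Corollary 4.3).
2. We prove the underlying rigidity theorem: in these dimensions, heat-kernel color refinement of a nonconstant input determines the manifold, the input and the point up to isometry (Theorem 4.2).
3. We show that the threshold is sharp. The counterexample applies to every attention mechanism based on pairwise spectral kernels (Theorem 4.1(ii)).

## 2 Related works

**Neural operators.** Standard universality theorems concern a fixed domain whose coordinates are available to the network [2, 3]. Here the domain varies and no coordinates are supplied.

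**Spectral invariant networks.** Architectures such as BasisNet [4] remove eigenbasis ambiguity. Zhang, Zhao and Maron [5] bound a broad class of spectral invariant networks by color refinement with eigenprojection labels. Hordan, Dym and Seppelt [6] show that no fixed level of the Weisfeiler–Leman hierarchy is complete, even on simple-spectrum multigraphs. Universality on graphs of bounded size can be recovered by breaking symmetry with random node features [7]. Our reduction from approximation to color refinement follows the usual Stone–Weierstrass pattern, as in [8].

**Heat signatures and echolocation.** For simple spectra, the heat kernel diagonal determines the metric [10, 13], and the heat kernel from a generic source identifies points [11]. Wyman and Xi [12] ask whether the diagonal at a point locates that point up to isometry, and prove this for generic metrics. A closed surface with constant diagonal is homogeneous [14]. In general the answer is negative, even for hyperbolic surfaces and lens spaces [15].

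**Inverse problems and submetries.** The boundary control method recovers a manifold from spectral data on a known open set [16, 17]. Lemma A.2 is a version of that result. The link between Laplacian-invariant function algebras and equidistant decompositions is developed in [18, 19], and underlies Lemma A.4. Our treatment of singular level sets parallels Wang's theory of isoparametric functions [20]. The function in our counterexample is a classical isoparametric polynomial of Cartan and Nomizu [21].

**Positioning this work.** Attention does not provide the heat kernel on a known open set. It provides only unlabeled distributions of kernel values. The main work is to recover a consistent labeling from these distributions without any genericity assumption. To our knowledge, neither the resulting rigidity theorem nor the dimension threshold was known.

## 3 Approach

### 3.1 Preliminaries

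Manifolds are smooth, closed and connected. A *field* is a Riemannian manifold $(M,g)$ with a continuous input $u:M\to\mathbb R^{d_0}$. Write $d$ for distance, $\Pi_\lambda(x,y)$ for the kernel of the projection onto $\ker(\Delta+\lambda)$, and $p_t=\sum_\lambda e^{-t\lambda}\Pi_\lambda$ for the heat kernel.

**Gauge-invariant attention.** A *head* has a threshold $\theta\in\mathbb R$ and a filter $f(\lambda)=\sum_j\alpha_je^{-t_j\lambda}$, a finite sum with $t_j>0$ and $f(0)\ne0$. Let $\phi$ be the centered Gaussian field with covariance operator $f(-\Delta)^2$, that is, filtered white noise. The head computes

$$
\mathrm{Att}(h)(x)=\frac{\int_M\kappa(x,y)h(y)\,dy}{\int_M\kappa(x,y)\,dy},
\qquad
\kappa(x,y)=\mathbb E\big[(\phi(x)-\theta)_+(\phi(y)-\theta)_+\big].
\tag{1}
$$

The denominator is positive because $\kappa$ is continuous and $\kappa(x,x)>0$. Replacing the expectation by an average over $r$ samples, and the integrals by sums, gives Algorithm 2 of [1] without its numerical stabilizer. We allow each head its own filter and threshold.

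A *network* starts from $h=u$. Each layer appends the outputs of finitely many heads to $h$ and applies a pointwise ReLU multilayer perceptron. The final output is scalar; vector outputs are handled coordinatewise.

**Intrinsic operators.** A *compact family* is a finite union of sets of pairs $(g,u)$, each defined on one manifold and compact in $C^\infty\times C^0$. An *intrinsic operator* on the family is a continuous function $G(g,u,x)$ such that

$$G(g,u,x)=G(g',u',\Psi x)$$

for every isometry $\Psi$ between members of the family with $u'\circ\Psi=u$.

Every network is an intrinsic operator. Since (1) is an average, a constant input gives a constant output that ignores the geometry. Constant inputs must therefore be excluded in every dimension.

### 3.2 Our approach: equitable colorings

Label each pair of points by $e(x,y)=(p_t(x,y))_{t\in\mathbb Q_{>0}}$. Let $X=M\sqcup M'$ be a union of two $m$-manifolds, possibly copies of each other, and let $M_x$ be the component containing $x$.

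A *coloring* is a continuous surjection $c:X\to\mathsf C$ onto a compact metrizable space. We write $x\sim x'$ if $c(x)=c(x')$. The coloring is *equitable* if the pushforward of the volume of $M_x$ under

$$y\longmapsto\big(e(x,y),c(y)\big)$$

depends only on $c(x)$. This says that color refinement with labels $e$ has stabilized.

Orbit partitions of compact isometry groups are equitable. Universality comes down to the converse.

## 4 Results

### 4.1 The dimension threshold

**Theorem 4.1.**

(i) *Let $m\le3$. Let $G$ be an intrinsic operator on a compact family of $m$-dimensional fields with nonconstant inputs. For every $\varepsilon>0$ there is a network $\mathcal N$ with $|\mathcal N-G|<\varepsilon$ at every point of every field in the family.*

(ii) *Let $m\ge4$. There are a real-analytic $m$-dimensional field with nonconstant input, and an intrinsic operator $G\ne0$ on it, such that every network satisfies*

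$$\|\mathcal N-G\|_\infty\ge\|G\|_\infty,\qquad\|\mathcal N-G\|_{L^2}\ge\|G\|_{L^2}.$$

*This remains true if networks may also use arbitrary continuous pointwise maps and layers $h\mapsto\int F(e(x,y),h(x),h(y))\,dy$ with $F$ continuous.*

Part (ii) includes softmax attention on spectral kernels.

### 4.2 Rigidity of equitable colorings

**Theorem 4.2.** *Let $c$ be an equitable coloring of $M\sqcup M'$ in dimension $m\le3$. If $m=3$, assume that $c$ is nonconstant on $M$. Whenever $x\in M$ and $x'\in M'$ have the same color, there is a color-preserving isometry $M\to M'$ taking $x$ to $x'$.*

*Proof sketch.* It suffices to treat $m=3$ and to find local maps that preserve the heat kernel. On a suitable open set, the color classes consist of points, circles, or surfaces of constant curvature. Points label themselves. Circles leave a twofold ambiguity, which the eigenvalue equation resolves. On curved surfaces, the Euler characteristic forces the kernel to be radial. Flat surfaces require a global argument: we construct a torus action, and then compare kernels in one of two ways, according to whether an orbit collapses. Appendix A gives the full proof.

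### 4.3 Finite meshes and finite embeddings

An *$\eta$-accurate discretization* for a network consists of the following data:

- nodes $x_1,\dots,x_N\in M$ with probability weights $\omega_i$, such that $\sum_i\omega_i\delta_{x_i}$ is within $\eta$ of normalized volume in Wasserstein-1 distance;
- for each head, an embedding $\widetilde\Phi\in\mathbb R^{N\times r}$ with i.i.d. centered Gaussian columns, whose covariance is entrywise within $\eta$ of the kernel of $f(-\Delta)^2$ at the nodes.

The discrete network evaluates (1) with these weights and samples, taking $0/0=0$. Given the embeddings, its cost is $\mathcal O(Nr)$.

**Corollary 4.3.** *In the setting of Theorem 4.1(i), for every $\varepsilon>0$ there are a network and constants $\eta,C>0$ such that, on every $\eta$-accurate discretization of every field in the family,*

$$\max_i\ \mathbb E\,\big|\widehat{\mathcal N}_i-G(g,u,x_i)\big|\le\varepsilon+Cr^{-1/2}.$$

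## 5 Conclusions

Restricting a transformer to gauge-invariant pairwise weights costs no approximation power on closed curves, surfaces and three-manifolds with nonconstant input. From dimension four onward it does, regardless of depth or width.

**Limitations and future work.** We do not bound the size of the approximating network. We use several filters, whereas the implementation in [1] shares one. Corollary 4.3 assumes an accurate discretization and does not count the cost of computing the embeddings. The negative result concerns the gauge-invariant limit $r\to\infty$, since sampling noise can break symmetry at finite $r$. Manifolds with boundary remain open. So does Theorem 4.2 for constant colorings in dimension three, a case that Theorem 4.1 does not need.

## A Proofs

We use four standard facts.

**(T1) Heat asymptotics [22, 23].** As $t\to0$, we have $-4t\log p_t(x,y)\to d(x,y)^2$ and $(4\pi t)^{m/2}p_t(x,x)=1+t\,\mathrm{Scal}(x)/6+\mathcal O(t^2)$. For $y=\exp_xv$ near $x$,

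$$(4\pi t)^{m/2}e^{|v|^2/4t}p_t(x,y)\to a_0(x,y)=1+\tfrac1{12}\mathrm{Ric}(v,v)+\mathcal O(|v|^3).$$

Thus $e$ determines $d$, $a_0$ and, on the diagonal, $\mathrm{Scal}$. By uniqueness of Dirichlet series, $e(x,y)$ is equivalent to $(\Pi_\lambda(x,y))_\lambda$.

**(T2) Unique continuation [24].** A solution of $\Delta h=-\lambda h$ on a connected open set is zero if it vanishes to infinite order at a point. Hence a function on $V\times V$, with $V$ connected, that solves this equation in each variable and vanishes on a nonempty open set is zero.

**(T3) Approximate controllability [25, 17].** For $O\subset M$ open, the functions $\frac{\sin(t\sqrt{-\Delta})}{\sqrt{-\Delta}}h$, with $h\in C_c^\infty(O)$ and $0<t<R$, span a dense subspace of $L^2(\{d(\cdot,O)<R\})$.

**(T4) Propagation of singularities [26].** The wave front set of $e^{-it\sqrt{-\Delta}}\delta_x$ contains the covector at time $t$ of every unit-speed geodesic from $x$. If a differential operator annihilates a distribution on an open set, its principal symbol vanishes on the wave front set there.

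A continuous function on $X$ is *basic* if it is constant on color classes. A set is *saturated* if it is a union of classes. Throughout, $M$ and $M'$ share at least one color.

### A.1 Proof of Theorem 4.1(i): from attention to colorings

Networks can be run in parallel, and perceptrons approximate products. The uniform closure of the network outputs is therefore a unital algebra of continuous functions on the compact space of triples $(g,u,x)$. By Stone–Weierstrass, it contains every continuous function that agrees on triples no network separates.

Take two such triples, on $M$ and $M'$. Color $X=M\sqcup M'$ by a countable dense set of network outputs. The basic functions are then the uniform limits of outputs, and they include the coordinates of $u$. By the next lemma and Theorem 4.2, an isometry preserving $u$ relates the two triples. So $G$ agrees on them, which proves Theorem 4.1(i).

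**Lemma A.1.** *If both inputs are nonconstant, this coloring is equitable.*

*Proof.* Fix $x\sim x'$. Let $\langle F\rangle$ be the average of $F(x,\cdot)$ over $M_x$, and let $\delta(F)$ be this average minus the corresponding one at $x'$. Basic functions $h$ are evaluated at the integration variable $y$. Since $\mathrm{Att}(h)$ is basic,

$$\delta(\kappa h)\langle\kappa\rangle=\delta(\kappa)\langle\kappa h\rangle.\tag{2}$$

This identity passes to bounded almost-everywhere limits of the weights.

*Available covariances.* Let $K=\sum_j\alpha_jp_{t_j}$ be a finite sum with $\alpha_j>0$. Write $(\sum_j\alpha_je^{-t_j\lambda})^{1/2}=e^{-t_0\lambda}F(e^{-\lambda})$, with $t_0>0$ and $F\in C[0,1]$. Approximating $F$ by polynomials shows that $K$ is a uniform limit of head covariances.

Apply this to $(4\pi t)^{m/2}p_t+\epsilon K$ and let $t\to0$. Put $a=K(x,x)$, $b=K(y,y)$, $k=K(x,y)$ and $\tau=-\theta$. By (T1), identity (2) holds for

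$$\kappa=\mathbb E\big[\psi(\tau+\sqrt\epsilon\,Y_1)\,\psi(\tau+\sqrt\epsilon\,Y_2)\big],\qquad\psi(\tau)=\mathbb E(\tau+Z)_+.$$

Here $Z$ is standard normal, and $(Y_1,Y_2)$ is centered Gaussian with variances $a,b$ and covariance $k$. Taylor's formula gives a uniform asymptotic expansion $\kappa\sim\sum_n\epsilon^nQ_n$, where

$$Q_n=\sum_{i+j+l=n}\frac{a^ib^jk^l}{2^{i+j}\,i!\,j!\,l!}\,\psi^{(2i+l)}(\tau)\,\psi^{(2j+l)}(\tau).$$

The function $\psi''=\psi-\tau\psi'$ is the Gaussian density. Each $Q_n$ is thus a quadratic form in $(\psi,\psi')$ with coefficients polynomial in $\tau$. The ratio $\psi/\psi'-\tau$ is positive and decays faster than any power as $\tau\to\infty$, so it is transcendental over $\mathbb R(\tau)$. In identities homogeneous in $(\psi,\psi')$ we may therefore treat $\tau,\psi,\psi'$ as independent variables.

*Removing the normalizer.* We claim that $\delta(Q_nh)=0$ for all $n$ and all basic $h$. The function $h_0=|u-u(x)|^2-\langle|u-u(x)|^2\rangle$ is basic, with $\langle h_0\rangle=0$ and $h_0(x)\ne0$. So $\langle p_th_0\rangle\ne0$ for small $t$. Adding a small multiple of $p_t$ to $K$ and using continuity, we may assume $\langle kh_0\rangle\ne0$.

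Order zero of (2) gives $\delta(h)=0$. Suppose the claim holds below $n$. Orders $n$ and $n+1$ give

$$\delta(Q_nh)=\delta(Q_n)\langle h\rangle,\qquad\psi^2\,\delta(Q_{n+1}h_0)=\delta(Q_n)\langle Q_1h_0\rangle.$$

The polynomial $\langle Q_1h_0\rangle=\frac12\langle bh_0\rangle\psi\psi''+\langle kh_0\rangle\psi'^2$ is not divisible by $\psi$. Hence $\delta(Q_n)$ equals $\psi^2$ times a polynomial in $\tau$. But $\delta(Q_n)$ is bounded as $\tau\to\infty$, while $\psi\sim\tau$. So $\delta(Q_n)=0$, and the claim follows.

*Recovering the distribution.* The case $n=1$ gives $\delta(a+b)=0$. Thus $K(x,x)$ plus its average over $M_x$ is basic. Basic functions have equal averages on $M$ and $M'$, so $K(x,x)$ itself is basic.

Induction on $n$ in $\delta(Q_nh)=0$ now gives $\delta(k^nh)=0$. Varying the $\alpha_j$ gives the same for every monomial in the kernels $p_t$. These moments determine the law of $(e(x,y),c(y))$. The total volumes also agree, because $p_t\to1/\mathrm{vol}$ as $t\to\infty$. ∎

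### A.2 Proof of Theorem 4.2: rigidity

If $m<3$, multiply both manifolds by a flat torus $\mathbb T^{3-m}$ and color $(x,\vartheta)$ by $(c(x),\vartheta)$. Heat kernels multiply, so this coloring is equitable, and it is nonconstant. A color-preserving isometry restricts to the slices. We may therefore assume $m=3$.

#### A.2.1 Stage 1: reduction to a local problem

Equal measures have equal supports. Equitability therefore gives the *matching property*:

> If $x\sim x'$ and $y\in M_x$, there is $y'\in M_{x'}$ with $y'\sim y$ and $e(x',y')=e(x,y)$. In particular, $d(x',y')=d(x,y)$.

Every color thus occurs in both components. Equitability also shows that $e^{t\Delta}$ and $\Pi_\lambda$ preserve basic functions.

**Lemma A.2.** *An isometry $\sigma:V\to V'$ between nonempty connected open subsets of $X$ that preserves $c$ and $e$ extends to a color-preserving isometry between the components containing them.*

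*Proof.* Call the components $M_1$ and $M_2$. For bounded Borel $F$ and $h\in L^2(V)$, set

$$WF(\Delta)h=F(\Delta)(h\circ\sigma^{-1}).$$

Since $\sigma$ preserves volume and all $\Pi_\lambda$, this preserves inner products. By (T3), it extends to a unitary $W:L^2(M_1)\to L^2(M_2)$ intertwining the Laplacians.

Apply (T3) to small balls about $y\in V$. It shows that $W$ maps $L^2(B(y,R))$ onto $L^2(B(\sigma y,R))$ for every $R$. So $W$ intertwines multiplication by $d(y,\cdot)$ with multiplication by $d(\sigma y,\cdot)$.

The functions $d(y,\cdot)$, $y\in V$, separate points. Indeed, suppose they agree at $x_1$ and $x_2$. Take $z\in V$ interior to a shortest geodesic from some $y\in V\setminus\{x_1\}$ to $x_1$. Then $d(y,z)+d(z,x_2)=d(y,x_2)$, so $x_2$ lies on the same geodesic and equals $x_1$.

These functions therefore generate $C(M_1)$, and their counterparts generate $C(M_2)$. By Gelfand duality there is a homeomorphism $\Psi$ extending $\sigma$ with $Wh=(h\circ\Psi^{-1})\,W1$ for continuous $h$. The function $W1$ is harmonic and equals $1$ on $V'$, so $W1=1$. Hence $\Psi$ preserves volume and the heat kernel, and it is an isometry by (T1).

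Finally, let $h$ be basic. Then $\Pi_\lambda(h\circ\Psi-h)=(\Pi_\lambda h)\circ\Psi-\Pi_\lambda h$ vanishes on $V$, hence everywhere by (T2). So $\Psi$ preserves colors. ∎

Call a nonempty saturated open set *good* if any two of its points with equal color are related by a color-preserving isometry of their components.

**Lemma A.3.** *If a good set $U$ exists, Theorem 4.2 holds.*

*Proof.* Since $U$ meets both components, we may identify $M'$ with $M$. Let $\mathsf G$ be the compact group of color-preserving isometries of $M$. Its orbits in $U$ are the color classes, so invariant continuous functions supported in $U$ are basic.

Take a nonzero basic $\chi\ge0$ supported in $U$. On the $\mathsf G$-invariant part of an eigenspace, the map $h\mapsto\Pi_\lambda(\chi h)$ is positive definite by (T2), hence onto. Its values are basic. So all invariant eigenfunctions are basic. They separate the orbits, so each color class is one orbit. ∎

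Heat smoothing shows that smooth basic functions separate colors. They are closed under $\Delta$, and therefore under $(h_1,h_2)\mapsto\langle\nabla h_1,\nabla h_2\rangle$. The dimension spanned by their gradients at a point thus depends only on its color. Let $q$ be its maximum, and call a color *regular* if it attains $q$. Since $c$ is nonconstant, $q\ge1$.

**Lemma A.4.** *A regular class $L$ is a closed submanifold of dimension $3-q$. It has a saturated neighborhood $\Omega\times L$, with $\Omega\subset\mathbb R^q$ a ball, whose color classes are the fibers of the projection $s$ to $\Omega$. This projection is a Riemannian submersion for a single metric on $\Omega$, and the mean curvature vectors of the fibers project to a single vector field on $\Omega$.*

*Proof.* Choose smooth basic functions $s=(s_1,\dots,s_q)$ with independent gradients on $L$. By maximality of $q$, every smooth basic function is locally constant on the nearby fibers of $s$, and hence so is $c$. Thus $L$ is a compact open part of a regular fiber, and it has a product neighborhood.

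Let $y$ be very close to $L$. Matching gives a point of color $c(y)$ equally close to each component of $L$. It also shows that every point of color $c(y)$ is equally close to $L$. So the class of $y$ is exactly $\{s(y)\}\times L$.

The last assertions hold because $\langle\nabla s_i,\nabla s_j\rangle$ and $\Delta s_i$ are basic. ∎

We call this neighborhood a *tube*, and the components of regular classes *leaves*. We will show that some tube is good, shrinking tubes whenever convenient.

#### A.2.2 Stage 2: points and circles

Suppose $q=3$. For $x\sim x'$ in a tube, the coordinates $s$ define a local isometry $\sigma$ with $\sigma x=x'$. For $y,z$ near $x$, matching gives $z'\sim z$ near $x'$ with $e(\sigma y,z')=e(y,z)$. Necessarily $z'=\sigma z$. The tube is good by Lemma A.2.

Suppose $q=2$, so that the leaves are circles. By Lemma A.4, horizontal transport from the central class multiplies arclength by a factor $\rho(s)$ that is the same on all components. Hence $\rho$ times the unit vertical field commutes with horizontal lifts and is a Killing field. Each component of the tube has metric

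$$g_\Omega+\rho^2(d\vartheta+\alpha)^2,\qquad d\alpha=\beta\,\mathrm{vol}_\Omega,$$

where $\alpha$ is a one-form on $\Omega$. Its scalar curvature is $\mathrm{Scal}_\Omega-2\Delta_\Omega\rho/\rho-\frac12\rho^2\beta^2$.

Scalar curvature is basic, so $\beta^2$ is the same on all components. Shrink $\Omega$ and orient the circles so that $\beta\equiv0$ or $\beta>0$ on all of them. All components are then locally isometric to one model. Two points $x\sim x'$ give two labels $e,e'$ on $V\times V$, where $V$ is a small ball in this model centered at $\vartheta=0$.

For close points $y,z$, the function $d(y,\cdot)^2$ is strictly convex on the nearby arc of the class of $z$. At most one other point $z^*$ of that class has the same distance from $y$. There is none if $z$ lies on a horizontal geodesic from $y$. Matching gives

$$e'(y,z)\in\{e(y,z),\,e(y,z^*)\}.\tag{3}$$

For the same reason, translating both points in $\vartheta$ keeps $e(y,z)$ in a two-element set. By continuity, $e$ and $e'$ are invariant under these translations.

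If $\beta\equiv0$, take $\alpha=0$ and let $\iota$ be the reflection $\vartheta\mapsto-\vartheta$. Then $e(y,z^*)=e(\iota y,\iota z)$. By (3), either $e'=e$ or $e'=\iota^*e$ on an open set. The same identity holds on $V\times V$ by (T2), and Lemma A.2 applies.

If $\beta>0$, we show that $e'=e$. Suppose $D=\Pi'_\lambda-\Pi_\lambda$ is nonzero. By (T2) it has a least order of vanishing $n$ along the diagonal:

$$D(y,\exp_yv)=P_y(v)+R_y(v)+\mathcal O(|v|^{n+2}),$$

with $P\ne0$ of degree $n$ and $R$ of degree $n+1$. Let $\mathcal X$ be the generator of the geodesic flow. Expanding the symmetry $D(y,z)=D(z,y)$ shows that $n$ is even and $2R=\mathcal XP$. The eigenvalue equation in normal coordinates shows that $P$ and $R$ are harmonic in $v$.

Write $v=(w,v_3)$, with $v_3$ vertical. By (3), $P$ vanishes on $v_3=0$. Being harmonic, it is odd in $v_3$.

Along a geodesic, $\rho v_3$ is constant. The horizontal velocity has covariant derivative $v_3^2\nabla\log\rho\pm\rho\beta v_3w^\perp$ in $\Omega$. So, on functions invariant in $\vartheta$,

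$$\mathcal X=\mathcal X_0\pm\rho\beta\,v_3\,\mathrm{Rot},$$

where $\mathcal X_0$ preserves parity in $v_3$ and $\mathrm{Rot}$ generates rotations of $w$.

The part of $\mathcal XP$ that is even in $v_3$ is thus $\pm\rho\beta v_3\mathrm{Rot}\,P$. It is harmonic and divisible by $v_3^2$, hence zero. So $P$ is a polynomial in $|w|^2$ and $v_3$ that is odd in $v_3$. Its degree is then odd, a contradiction. The tube is good.

#### A.2.3 Stage 3: the geometry of two-dimensional leaves

From now on $q=1$, and $\Omega=I$ is a short interval. Reparametrize $s$ so that $\nu=\nabla s$ is a unit field. The metric is $ds^2+g_s$. Let $A=\frac12\partial_sg_s$, with trace $H$ and trace-free part $\mathring A$.

The coarea formula and continuity give a leafwise form of equitability:

> **(L)** For each $s'\in I$, the pushforward under $e(x,\cdot)$ of area on the class $s'$ in $M_x$ depends only on $c(x)$.

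We also use a topological fact. If a closed surface carries a nowhere-zero field of harmonic homogeneous polynomials of degree $n\ge1$ on its tangent planes, its Euler characteristic is zero. Indeed, on the oriented cover such polynomials form a plane bundle with Euler number $\pm n\chi$.

**Lemma A.5.** *Each leaf has constant curvature, determined by its color. If this curvature is nonzero, then $\mathring A=0$. If it is zero, each component of the tube is covered by $I\times\mathbb R^2$ with $g_s$ of constant coefficients. After passing to a subinterval, these matrices $g_s$ can be taken equal on all components.*

*Proof.* Condition on $d(x,y)\le\epsilon$ and rescale $(s(y)-s(x),\,a_0(x,y)-1)$ by $(\epsilon^{-1},\epsilon^{-2})$. Letting $\epsilon\to0$ shows that the law of $(\langle\nu,v\rangle,\mathrm{Ric}(v,v))$, for $v$ uniform in the unit ball, depends only on $c(x)$. The means of

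$$\mathrm{Ric}(v,v),\quad\langle\nu,v\rangle^2\mathrm{Ric}(v,v),\quad\mathrm{Ric}(v,v)^2,\quad\langle\nu,v\rangle^2\mathrm{Ric}(v,v)^2$$

successively determine $\mathrm{Scal}$, $\mathrm{Ric}(\nu,\nu)$, $|\mathrm{Ric}|$ and $|\mathrm{Ric}\,\nu|$. These are therefore functions of $s$, as is $H=\Delta s$.

The trace of the Riccati equation $\nabla_\nu A+A^2+R(\cdot,\nu)\nu=0$ shows that $|\mathring A|$ is a function of $s$. The Gauss equation then shows the same for the leaf curvature. If that curvature is nonzero, then $\chi\ne0$, and so $\mathring A=0$.

Suppose a leaf is flat and $\mathring A\ne0$. Nearby leaves are flat by Gauss–Bonnet. On the universal cover of the leaf, write

$$\mathring A=a\begin{pmatrix}\cos\vartheta&\sin\vartheta\\\sin\vartheta&-\cos\vartheta\end{pmatrix},$$

with $a>0$ constant. By Codazzi, $a|\nabla\vartheta|=|\mathrm{div}\,\mathring A|$ is the norm of the tangential part of $\mathrm{Ric}\,\nu$, which is constant. A smooth function on $\mathbb R^2$ with constant gradient norm is affine: if the norm is nonzero, its gradient lines are complete straight lines that cannot cross.

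Since the leaves stay flat, the first variation of curvature gives $\mathrm{div}\,\mathrm{div}\,\mathring A=0$. That is,

$$(\vartheta_1^2-\vartheta_2^2)\cos\vartheta+2\vartheta_1\vartheta_2\sin\vartheta\equiv0,$$

where subscripts denote derivatives. This forces $\nabla\vartheta=0$. So $A$ is parallel on every flat leaf. The Levi-Civita connection of $g_s$ is then independent of $s$, which gives constant coefficients.

To compare components, write $\mathring A$ as above in a parallel frame along one normal geodesic of each. In dimension three, $R(\cdot,\nu)\nu$ and the tangential part of $\mathrm{Ric}$ have the same trace-free part, whose norm is a function of $s$. By the Riccati equation, so is $(\dot a+Ha)^2+a^2\dot\vartheta^2$.

On a subinterval, either $a\equiv0$, or $a>0$ and $\dot\vartheta$ vanishes identically or nowhere. Rotating and reflecting the frames then makes the matrices $A(s)$ equal on all components. The coordinate fields solve $\dot Y=AY$, so the matrices $g_s$ can be taken equal too. ∎

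**Curved leaves give a good tube.** Suppose the leaf curvature is nonzero. Then $g=ds^2+\rho(s)^2g_0$, with the same $\rho$ and the same constant curvature of $g_0$ on all components. Put $x=(s,z)$ and $y=(s',\exp_z^{g_0}w)$, with $w$ small. The distance $d(x,y)$ is a function of $(s,s',|w|)$, common to all components and strictly increasing in $|w|$.

By (L), the mean and variance of $\Pi_\lambda(x,y)$ over a circle $|w|=\text{const}$ depend only on $(s,s',|w|)$. Let $D$ be $\Pi_\lambda$ minus this mean. It solves the eigenvalue equation in $y$, because rotations in $w$ are local isometries.

Fix $s$ and a leaf, and suppose $D\ne0$. By (T2), its Taylor expansion in $w$ has a lowest term $D_n$ that is not identically zero in $(z,s')$, and $n\ge1$. The eigenvalue equation makes $D_n$ harmonic in $w$. The variances show that its norm is independent of $z$. For some $s'$ it is therefore nowhere zero on the leaf, contradicting $\chi\ne0$.

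So $e(x,y)$ is a function of $(s,s',|w|)$, common to all components. Every local isometry of $g_0$ thus preserves $e$, and Lemma A.2 shows that the tube is good.

#### A.2.4 Stage 4: flat leaves are orbits

It remains to treat flat leaves. We show that the translations of Lemma A.5 extend to $M$. The same argument applies to $M'$.

**The color space.** By matching, the distance from $x$ to a class depends only on $c(x)$. This defines a metric on $\mathsf C$ for which $c$ maps balls onto balls of the same radius. The base of such a map is an Alexandrov space, and a compact Alexandrov space with an open subset isometric to an interval is a circle or a segment [27].

Every color other than an endpoint is regular. To see this, let $o'$ be interior to a shortest path starting at a regular color $o$. Each point of color $o'$ is then interior to a shortest geodesic from the class of $o$. The distance to that class is smooth near these points, and a cutoff of it is a smooth basic function with nonzero gradient there. Repeating this step reaches every color except the endpoints.

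Over an interval of regular colors, the normal flow identifies $X$ with a product. By Gauss–Bonnet, all leaves are flat.

**The endpoint classes.** Let $L_0$ be an endpoint class, and let $L_\epsilon$ be the class at a small distance $\epsilon$ from it. Following normal geodesics gives a smooth map $\pi:L_\epsilon\to X$ with image $L_0$. The form $\pi^*g$ is a limit of the forms $g_s$, so it has constant coefficients. Thus $\pi$ has constant rank on each leaf.

For $y\in L_\epsilon$, let $v(y)$ be the unit vector at $\pi(y)$ pointing to $y$. The map $v$ is continuous and injective, and $v(y)$ is normal to the image of $d\pi$. Fix $p\in L_0$ and consider the rank at its preimages.

*Rank zero* is impossible, since $v$ would embed a closed flat surface in $S^2$.

*Suppose the rank is one at some preimage.* A neighborhood of its fiber circle submerses onto an arc through $p$, with circle fibers. Each fiber injects into, and hence fills, the circle of unit normals to the arc. So all normal geodesics of the arc initially realize the distance to $L_0$, and $L_0$ coincides with the arc near $p$. The fiber circles are two-sided closed geodesics of the flat leaf, so they have trivial holonomy in it.

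*Suppose the rank is two at all preimages.* Each preimage gives a smooth sheet of $L_0$ through $p$. For each preimage $y$, all sheets avoid the open ball $B(y,\epsilon)$, so they are all normal to $v(y)$. There are thus at most two preimages, with opposite vectors $v$. Near $p$, the set $L_0$ is the union of the sheets, and its complement is the union of the sides to which the vectors $v$ point. This is possible only if there are two sheets and they coincide. So $L_0$ is a smooth surface near $p$.

**Translations on the universal cover.** The constant tangential fields of Lemma A.5 form a rank-two local system $\mathfrak t$ of commuting Killing fields over the regular set.

It extends across an endpoint surface, because $g_s$ has constant coefficients on both sides in the same Fermi coordinates. Around an endpoint arc it has trivial monodromy, by the holonomy statement above. Its fields then extend across the arc, since a Killing field and its covariant derivative solve a linear system with smooth coefficients along every path.

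Hence $\mathfrak t\cong\mathbb R^2$ acts on the universal cover $\widetilde M$ by isometries that preserve the lifted colors. Write the action as $z\cdot x$. Each deck transformation $\gamma$ satisfies $\gamma(z\cdot y)=(B_\gamma z)\cdot\gamma y$ for a matrix $B_\gamma$.

**Lemma A.6.** *Every $B_\gamma$ is the identity.*

*Proof.* Fix $x\in\widetilde M$ of regular color, and put $y_b=\exp_x(b\nu)$ for small $b$. Downstairs, $z\cdot y_b$ is the only point of its color at distance $|b|$ from $z\cdot x$. By matching, the heat kernel between these two points is independent of $z$. It equals

$$\sum_\gamma\tilde p_t\big(x,\,(B_\gamma z-z)\cdot\gamma y_b\big).$$

Suppose some $B_\gamma\ne\mathrm{Id}$. Discard the terms with $B_\gamma=\mathrm{Id}$, which are independent of $z$, and apply Varadhan's formula to the rest. Gaussian upper bounds [28] and the at most exponential growth of the deck group control the tail. We find that

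$$\ell_b=\min_{B_\gamma\ne\mathrm{Id}}\tilde d\big(x,\,(B_\gamma z-z)\cdot\gamma y_b\big)$$

is independent of $z$. The minimum is locally over a finite set, so one $\gamma$ attains it on an open set of $(b,z)$.

Take $\zeta\ne0$ in the image of $B_\gamma-\mathrm{Id}$. For each $b$ in an interval we obtain an embedded open arc $C_b$ of a $\zeta$-orbit, with the color of $y_b$, on which $\tilde d(x,\cdot)=\ell_b$.

By first variation, shortest geodesics from $x$ to points of $C_b$ end orthogonally to $\zeta$. Since $\zeta$ is Killing, they also start orthogonally to it. In the unit circle of $\zeta(x)^\perp$, let $\Theta_b$ be the set of $v$ with $\exp_x(\ell_bv)\in C_b$. It has positive measure, because a smooth map takes it onto $C_b$. There are uncountably many $b$, so infinitely many $\Theta_b$ have measure above a common positive bound. Some $v$ is therefore a non-isolated point of infinitely many $\Theta_b$.

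Along the geodesic with velocity $v$, let $Y$ be the Jacobi field obtained by turning $v$ within the circle. At each corresponding time $\ell_b$, the vector $Y$ is tangent to $C_b$, hence proportional to $\zeta$. These times are bounded. They are distinct, because the endpoints have distinct colors.

However, $Y$ and $\zeta$ are independent normal Jacobi fields with zero Wronskian, so they span a Lagrangian subspace. The focal times of a Lagrangian subspace are isolated. This is a contradiction. ∎

Thus $\mathbb R^2$ acts on $M$ and on $M'$ by color-preserving isometries, and each leaf is an orbit $\mathbb R^2/\Lambda$ for a lattice $\Lambda$.

#### A.2.5 Stage 5: comparing two flat leaves

Take a tube with the common model of Lemma A.5. Shrink $I$ so that the span of $\{g_s^{-1}:s\in I\}$ has the least possible dimension. Every subinterval then has the same span. Call a linear map a *symmetry* if it preserves all $g_s$, $s\in I$. It suffices to check this on a subinterval.

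For two components of the tube, define

$$K_\lambda(s,s',w)=\Pi_\lambda\big((s,0),(s',w)\big)$$

on the first, and $K'_\lambda$ likewise on the second. Eigenspaces are finite-dimensional representations of $\mathbb R^2$, so these are trigonometric polynomials in $w$. We seek a symmetry $B$ and a nonempty open set of $(s,s',w)$ on which

$$K_\lambda(s,s',w)=K'_\lambda(s,s',Bw)\quad\text{for all }\lambda.\tag{4}$$

By (T2), identity (4) then holds everywhere. Lemma A.2 and the translations then show that the tube is good.

**Case 1: no endpoint class has a one-dimensional component.** The action is then locally free. The color of a normal geodesic $x_s$ moves at unit speed in $\mathsf C$ and reflects at endpoints. The geodesic therefore crosses some leaf twice in the same direction. Consequently $x_{s+\ell}=z_0\cdot x_s$ for some $\ell>0$, some $z_0$, and all $s$. The map $(s,z)\mapsto z\cdot x_s$ is a local isometry from $(\mathbb R^3,ds^2+g_s)$, where $g_s$ is $\ell$-periodic.

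Fix $x=(s,0)$. For small momentum $\xi$, the geodesic from $x$ with $s$ increasing reaches level $s'+j\ell$ at position

$$\int_s^{s'+j\ell}\frac{g_\varsigma^{-1}\xi}{\sqrt{1-\xi^\top g_\varsigma^{-1}\xi}}\,d\varsigma=w_0(\xi)+j\,w_1(\xi).$$

The derivative of $w_1$ at zero is $\int_0^\ell g_\varsigma^{-1}d\varsigma$, so $w_1$ is a local diffeomorphism near zero. As $j\to\infty$, the image of any open set of small momenta thus contains arbitrarily large balls, and eventually covers the leaf. At every point of the tube component, the covectors of geodesics from $x$ are therefore dense in an open subset of the unit cosphere. By (T4):

> **(W)** A differential operator on an open subset of the tube component that annihilates every $\Pi_\lambda(x,\cdot)$ has zero principal symbol.

Applied to vector fields, (W) shows that three of the functions $\Pi_\lambda(x,\cdot)$ form a chart $E$ on some open set close to $x$. Let $E'$ consist of the same three functions for $x'=(s,0)$ in the second component. By matching, the image of $E'$ contains that of $E$.

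By Sard's theorem, $E'$ has a regular value in the image of $E$. Near that value, finitely many smooth local inverses account for all preimages. Composing them with $E$ gives local diffeomorphisms $T_1,\dots,T_k$. By matching, the closed sets

$$\{y:\ e(x,y)=e(x',T_iy),\ y\sim T_iy\}$$

cover an open set. So one of the maps, $T$, has these properties on an open set.

There $\Delta_g-\Delta_{T^*g}$ annihilates every $\Pi_\lambda(x,\cdot)$, so $T$ is an isometry by (W). It preserves $s$, and therefore has the form $(s',w)\mapsto(s',Bw+w_*)$ for a symmetry $B$. By (T2),

$$K_\lambda(s,s',w)=K'_\lambda(s,s',Bw+w_*)\quad\text{for all }\lambda,s',w.$$

The label $e$ detects distance zero. Taking $s'=s$ gives $B\Lambda+w_*=\Lambda'$, so $w_*\in\Lambda'$ and $B\Lambda=\Lambda'$. Thus (4) holds at this $s$, with $B$ in a fixed countable set. By Baire's theorem, one $B$ works on an interval of $s$.

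**Case 2: some endpoint class has a one-dimensional component.** On an adjacent family of leaves, $g_s$ tends to a form of rank one. Its conformal class is therefore not constant, and we choose $I$ where $\mathring A\ne0$. Also, $H=\partial_s\log\sqrt{\det g_s}$ depends only on the color. So $\det g_s\to0$ along every component of the tube, continued to this endpoint.

*The kernels are even in $w$.* Choose an orthonormal eigenbasis whose members have the form $\phi(s)e^{i\xi\cdot z}$ on the component. Each $\phi$ solves

$$\phi''+H\phi'+(\lambda-\xi^\top g_s^{-1}\xi)\phi=0.$$

The Wronskian $\sqrt{\det g_s}\,\mathrm{Im}(\bar\phi\phi')$ is constant. It tends to zero at the endpoint, because $\phi$ and $\phi'$ are bounded. So $\phi$ is a multiple of a real function. The real function $K_\lambda=\sum\overline{\phi(s)}\phi(s')e^{i\xi\cdot w}$ thus has real Fourier coefficients, and is even. Write

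$$K_\lambda=k_{0,\lambda}+k_{2,\lambda}(w)+\mathcal O(|w|^4),$$

and similarly for $K'_\lambda$. Matching at distance $|s'-s|$ gives $k_{0,\lambda}=k'_{0,\lambda}$.

*The quadratic terms agree up to a symmetry.* At $w=0$, the eigenvalue equations in the two variables express the traces of $k_{2,\lambda}$ against $g_s^{-1}$ and $g_{s'}^{-1}$ in terms of $k_{0,\lambda}$. These traces are therefore the same for $k'_{2,\lambda}$.

For $s<s'$, put $J=\int_s^{s'}g_\varsigma^{-1}d\varsigma$. Expanding the geodesic equations for small momentum gives

$$d\big((s,0),(s',w)\big)=s'-s+\tfrac12w^\top J^{-1}w+o(|w|^2).$$

Since $\mathring A\ne0$ and $I$ is short, the matrices $g_s^{-1}$, $g_{s'}^{-1}$ and $J$ are pairwise nonproportional. Rescaling (L) at $w=0$ shows that $(k_{2,\lambda}(w))_\lambda$ and $(k'_{2,\lambda}(w))_\lambda$ have the same law when $w$ is uniform in $\{w^\top J^{-1}w\le1\}$.

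Choose coordinates in which $J$ is the identity and $g_{s'}$ is diagonal. The mean and the $g_{s'}^{-1}$-trace determine the coefficients of $w_1^2$ and $w_2^2$. Second moments then show that the coefficients of $w_1w_2$ satisfy $\beta_\lambda\beta_\mu=\beta'_\lambda\beta'_\mu$. Hence $\beta'_\lambda=\pm\beta_\lambda$, with one sign for all $\lambda$.

If the quadratic terms agree for all $s<s'$, take $B=\mathrm{Id}$. Otherwise they differ on an open set of $(s,s')$. There a nonzero form $k'_{2,\lambda}-k_{2,\lambda}$ has zero trace against $g_s^{-1}$, $g_{s'}^{-1}$ and $J$. Therefore

$$\partial_{s'}J=g_{s'}^{-1}\in\mathrm{span}(g_s^{-1},J).$$

This plane is thus locally constant in $s'$. By the choice of $I$, it contains every $g_\varsigma^{-1}$, $\varsigma\in I$. These matrices are then simultaneously diagonal, and their common axes are the axes chosen above. The reflection $B$ in one axis is a symmetry and corrects the sign.

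*The quadratic terms determine the kernel.* On an open set of $(s,s')$, the difference $D=K'_\lambda(s,s',Bw)-K_\lambda(s,s',w)$ is now $\mathcal O(|w|^4)$ for every $\lambda$. Suppose it is not identically zero there. It is analytic in $w$, so it has a lowest Taylor term $D_n$ that is not identically zero, with $n\ge4$.

The two eigenvalue equations make $D_n$ harmonic for both $g_s$ and $g_{s'}$. Fix $(s,s')$ with $D_n\ne0$. In a complex coordinate $\zeta$ for $g_s$, we have $D_n=\mathrm{Re}(\alpha\zeta^n)$ with $\alpha\ne0$. The Laplacian of $g_{s'}$ is $b_0\partial\bar\partial+b_1\partial^2+\bar b_1\bar\partial^2$ with $b_1\ne0$. It follows that $\mathrm{Re}(b_1\alpha\zeta^{n-2})\equiv0$, which is impossible.

This proves (4). A good tube therefore exists in every case, and Lemma A.3 completes the proof of Theorem 4.2. ∎

### A.3 Proof of Theorem 4.1(ii): dimension at least four

Let $M=\mathbb{CP}^2\times\mathbb T^{m-4}$, where $\mathbb{CP}^2$ has the quotient metric from the unit sphere $S^5$ and the torus is flat. For $|z|=1$, set

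$$v([z])=2\,|z_1^2+z_2^2+z_3^2|^2-1,\qquad u=v^2,\qquad G=v.$$

*The target is intrinsic.* An isometry preserving $u$ takes $v$ to $\pm v$, by analyticity. The set $\{v=1\}$ is $\mathbb{RP}^2\times\mathbb T^{m-4}$. The set $\{v=-1\}$ is a smooth conic times the torus, that is, $S^2\times\mathbb T^{m-4}$. Only the second is orientable, so the sign is $+$.

*All features are even in $v$.* The quartic $2|z_1^2+z_2^2+z_3^2|^2-|z|^4$ is harmonic on $\mathbb C^3$, and direct differentiation gives

$$\Delta v=-32v,\qquad|\nabla v|^2=16(1-v^2).$$

Hence the Legendre polynomials $P_n(v)$ are eigenfunctions, with eigenvalues $16n(n+1)$. For $n\ge1$ they have mean zero, so $v$ is uniformly distributed on $[-1,1]$.

Consider a kernel that is a continuous function of $e(x,y)$. Integrating out the torus leaves an isometry-invariant kernel on $\mathbb{CP}^2$. The eigenspaces of this rank-one symmetric space are irreducible and pairwise inequivalent, so the kernel multiplies each $P_n(v)$ by a scalar. It therefore preserves the even continuous functions of $v$.

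By Stone–Weierstrass, any continuous $F(e(x,y),h(x),h(y))$ is a uniform limit of sums of products of functions of its three arguments. So every permitted layer preserves even functions of $v$. The input is even, and hence so is every output $\mathcal N$. Since $G=v$ is odd and symmetrically distributed, both inequalities follow. ∎

### A.4 Proof of Corollary 4.3: discretization

Choose a network with error below $\varepsilon/2$. All constants below are uniform over the compact family, and $o(1)$ refers to $\eta\to0$.

The discrete features are bounded, because heads take convex combinations and perceptrons are Lipschitz. For each head, the sampled weight $\hat\kappa_{ij}$ is an average of $r$ i.i.d. variables with bounded variance. Its mean depends continuously on the covariance. With $\kappa_{ij}=\kappa(x_i,x_j)$, this gives

$$\mathbb E|\hat\kappa_{ij}-\kappa_{ij}|\le Cr^{-1/2}+o(1).$$

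The continuum weights and features are equicontinuous, so their quadrature errors are $o(1)$. In particular, $Z_i=\sum_j\omega_j\kappa_{ij}$ is bounded below for small $\eta$.

If $\hat h$ and $h$ are the discrete and continuum inputs to a head, its error at node $i$ is at most

$$\frac{2\max_j|\hat h_j|}{Z_i}\sum_j\omega_j|\hat\kappa_{ij}-\kappa_{ij}|+\sum_j\frac{\omega_j\kappa_{ij}}{Z_i}\,|\hat h_j-h(x_j)|+o(1).$$

The coefficients in the second sum are deterministic and sum to one. Taking expectations and inducting over the layers bounds the output error by $Cr^{-1/2}+o(1)$. Choose $\eta$ so that the last term is below $\varepsilon/2$. ∎
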